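# Tight iteration bounds for polynomial-time joint decreasing directions in convex quadratic multiobjective optimization, assuming PPAD ≠ FP

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C29, 90C60, 65K05, 68Q17

**Keywords:** Multiple objective programming; Joint decreasing direction; Armijo rule; Iteration complexity; PPAD

## Abstract

We determine how few iterations a joint descent method with the componentwise Armijo rule can take when its directions must be computed in polynomial time. The objectives are convex quadratic, their number is part of the input, and the feasible set is a polytope. Let $\beta$ be the Armijo parameter and $C=(1-\beta)/\beta$. For $\beta<1/2$, some direction always reaches a weakly Pareto efficient point in one iteration. With polynomial-time directions, $\lceil 6\ln(1/\varepsilon)/C\rceil$ iterations suffice to reduce the standard merit function from $1$ to $\varepsilon$. Using the PCP theorem for PPAD, from a recent preprint, we prove that this is optimal up to an absolute constant factor, for every fixed $\beta$ and every sufficiently small fixed $\varepsilon$, unless PPAD = FP. The lower bound also holds for strongly convex objectives under sign constraints. For $m$ objectives, one polynomial-time iteration attains any accuracy once $C\ge16\ln(2m)+12$. This threshold is optimal up to a factor $O(\log\log m)$ if PPAD has no subexponential algorithms.

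## 1. Introduction

A descent method for a multiobjective optimization problem (MOP) selects a direction along which all objectives decrease, and then a stepsize. The steepest descent method of Fliege and Svaiter (2000) and the projected gradient method of Graña-Drummond and Iusem (2004) obtain the direction from a quadratic program. Grad et al. (2026) place such methods in a generic scheme, which allows any feasible joint decreasing direction and imposes an Armijo test on each objective. Their main point is that a direction can be found in polynomial time by linear programming. They leave complexity and acceleration for future work, and their portfolio experiments need fewer directions when the Armijo parameter $\beta$ is small.

Up to scaling, every feasible joint decreasing direction solves their linear program. We therefore ask how fast the scheme becomes under the best choice of directions that is still computable in polynomial time. We study convex quadratic objectives on polytopes, a class containing the portfolio problems.

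The available complexity results do not answer this question. The rates of Fliege et al. (2019) and the sharpness examples of Wu et al. (2026) concern particular methods. Oracle lower bounds in the style of Nemirovski and Yudin (1983) hide the problem from the method, whereas our methods may read all the data. Disser and Mosis (2025) and Bach et al. (2025) prove lower bounds for all pivot rules of the active-set method, but they use nonconvex problems and the restrictions that this method puts on directions.

Put $C=(1-\beta)/\beta$, and suppose that the merit function has to be reduced from $1$ to $\varepsilon$. We prove the following.

* With unrestricted directions and $\beta<1/2$, one iteration gives an exact solution (Theorem 4.1).
* With polynomial-time directions, the optimal worst-case number of iterations is
$$\Theta\Big(1+\frac{\beta}{1-\beta}\,\ln\frac1\varepsilon\Big)$$
for every fixed $\beta\in(0,1)$ and every sufficiently small fixed $\varepsilon$, unless PPAD = FP. The implied constants are absolute (Theorems 4.2 and 6.1).
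* With $m$ objectives, a single polynomial-time iteration attains any accuracy if $C\ge16\ln(2m)+12$. If PPAD has no subexponential algorithms, $C=\Omega(\log m/\log\log m)$ is necessary for this (Theorems 4.3 and 6.2).

Thus, under the first assumption, damped Newton steps, merged into longer steps when $\beta$ is small, attain the best possible linear rate up to a constant in the exponent.

The lower bounds use a number of objectives that grows with the input. They concern points reachable by componentwise Armijo steps; without that requirement, an approximately efficient point can be found by convex programming. They follow from an unconditional reduction (Theorem 5.4) combined with the PCP theorem for PPAD, which was conjectured by Babichenko et al. (2016) and is proved in the preprint OpenAI (2026).

Theorem 4.1 adapts the classical existence argument for Lindahl equilibria. See Foley (1970), and Elliott and Golub (2019) for their description by derivatives along the ray from the status quo. The computation of such equilibria in public goods markets is studied by Kroer and Peters (2025) and Tao and Zheng (2025). Our main technical contribution is a tree of games in which each level adds a constant to the lower bound and costs only a constant factor in accuracy.

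Section 2 collects the basic facts, and Section 3 describes the scheme. Section 4 contains the upper bounds. The hard problems are constructed in Section 5 and applied in Section 6. Section 7 lists open questions.

We write $\mathbb R^n_\oplus$ for the nonnegative orthant, $\mathbf e$ for an all-one vector, $S_m$ for the unit simplex and $JF$ for the Jacobian of $F$. The relations $\leqq$ and $<$ between vectors are componentwise. The mean of the entries of $\mathbf h$ is $\bar h$, and $\|\cdot\|$ is the Euclidean norm. All input data, including $\beta$ and $\varepsilon\in(0,1)$, are rational, and algorithms are deterministic.

## 2. Basic results in multiobjective optimization and games

We consider

$$\text{Min } F(\mathbf x),\qquad \mathbf x\in\mathcal P, \tag{QMOP}$$

where $\mathcal P\subseteq\mathbb R^n$ is a polytope given by linear constraints and $F_1,\dots,F_m$ are convex quadratic functions. Put $Q_j(\mathbf d)=\frac12\mathbf d^T\nabla^2F_j\,\mathbf d$. Accuracy is measured by the merit function

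$$g(\mathbf x)=\max_{\mathbf y\in\mathcal P}\ \min_j\,\big(F_j(\mathbf x)-F_j(\mathbf y)\big),$$

see Tanabe et al. (2024). It is nonnegative on $\mathcal P$ and vanishes exactly at the weakly Pareto efficient points.

**Definition 2.1.** An *instance* is a problem (QMOP) with a starting point $\mathbf x^0\in\mathcal P$. It is *normalized* if $g(\mathbf x^0)\le1$. An *$\varepsilon$-solution* is a point $\mathbf x\in\mathcal P$ with $g(\mathbf x)\le\varepsilon$.

The definition of $g$ gives

$$g(\mathbf y)\le g(\mathbf x)-\min_j\big(F_j(\mathbf x)-F_j(\mathbf y)\big), \tag{1}$$

and expanding the quadratic gives

$$F_j(\mathbf x)-F_j(\mathbf x+\theta\mathbf d)=\theta\big(F_j(\mathbf x)-F_j(\mathbf x+\mathbf d)\big)+\theta(1-\theta)Q_j(\mathbf d). \tag{2}$$

PPAD is the class of search problems reducible to End-of-Line (Papadimitriou, 1994). The assumption PPAD ≠ FP says that some of them cannot be solved in polynomial time.

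**Definition 2.2.** A *game* with $N$ players consists of $B\in\mathbb Q^{N\times N}$ and $\mathbf c\in\mathbb Q^N$ such that $|c_i|+\sum_{i'}|B_{ii'}|\le1$ and $\sum_{i'}|B_{i'i}|\le1$ for every $i$. For $\mathbf p\in[-1,1]^N$ and $\mathbf f=B\mathbf p+\mathbf c$, the *regret* of player $i$ is $|f_i|-p_if_i$. We call $\mathbf p$ a *$\gamma$-equilibrium* if the average regret is at most $\gamma$.

**Theorem 2.1** (*cf. OpenAI (2026) and Babichenko et al. (2016)*)**.** *There are constants $\varepsilon_*,\delta_*>0$ for which the following is PPAD-hard. Given a polymatrix game of maximum degree three, with two actions per player and edge payoffs in $[0,1]$, find a mixed profile in which at most a $\delta_*$ fraction of the players can gain more than $\varepsilon_*$ by deviating.*

OpenAI (2026) proves the version for generalized circuits. The polynomial reduction from that version to polymatrix games is in the proof of Theorem 2 of Babichenko et al. (2016).

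In such a polymatrix game, let player $i$ use the first action with probability $(1+p_i)/2$, and let $f_i$ be one third of the payoff difference between the first and second action. This gives a game as in Definition 2.2, and the gain from deviating is $\frac32(|f_i|-p_if_i)$. By Markov's inequality, **finding a $\gamma$-equilibrium is PPAD-hard** for $0<\gamma\le\varepsilon_*\delta_*/2$. We fix such a rational $\gamma<1$.

## 3. The generic scheme and its steps

The generic scheme of Grad et al. (2026) takes the following form.

**Algorithm 3.1** (Joint descent with the componentwise Armijo rule)

* **[Step 1]** Take $\mathbf x^0\in\mathcal P$, $0<\beta<1$ and $k=0$.
* **[Step 2]** Select $\mathbf v^k$ with $\mathbf x^k+\mathbf v^k\in\mathcal P$ and $JF(\mathbf x^k)\mathbf v^k<\mathbf 0$. If there is none, stop.
* **[Step 3]** Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $F(\mathbf x^k+t\mathbf v^k)\leqq F(\mathbf x^k)+\beta t\,JF(\mathbf x^k)\mathbf v^k$.
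* **[Step 4]** Put $\mathbf x^{k+1}=\mathbf x^k+t_k\mathbf v^k$, increase $k$, and return to Step 2.

A *run* is a finite sequence of iterates obtained in this way. Every run of Algorithm 6.1 of Grad et al. (2026) is such a run, and so is every run of their Algorithm 5.1, with $\mathbb R^n_\oplus$ in place of $\mathcal P$. Conversely, given a run, multiply $F$ by a constant so large that $JF(\mathbf x^k)\mathbf v^k\leqq-\mathbf e$ throughout. Then each $(\mathbf v^k,1)$ is an optimal solution of their linear program, and the run is one of their algorithm.

**Definition 3.1.** For $R>0$, a pair $(\mathbf x,\mathbf y)$ of feasible points is an *$R$-step* if

$$Q_j(\mathbf y-\mathbf x)\le R\,\big(F_j(\mathbf x)-F_j(\mathbf y)\big),\qquad j=1,\dots,m.$$

**Lemma 3.1.** *Let $C=(1-\beta)/\beta$.*

1. *Every iteration is a $C$-step. Every $C$-step $(\mathbf x,\mathbf y)$ with $F(\mathbf y)<F(\mathbf x)$ can be performed in one iteration.*
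2. *The endpoints of $k\ge1$ consecutive $R$-steps form a $kR$-step.*

**Proof.** Let $\mathbf d=\mathbf y-\mathbf x$ and $D_j=F_j(\mathbf x)-F_j(\mathbf y)$. Then $-\nabla F_j(\mathbf x)^T\mathbf d=D_j+Q_j(\mathbf d)$. The Armijo inequality reads $D_j\ge\beta(D_j+Q_j(\mathbf d))$, that is, $Q_j(\mathbf d)\le CD_j$. If this holds and all $D_j>0$, then $\mathbf d$ is admissible in Step 2 and $t=1$ is accepted. The second statement follows from $Q_j(\sum_{i=1}^k\mathbf d^i)\le k\sum_{i=1}^kQ_j(\mathbf d^i)$. □

**Remark 1.** Our lower bounds use only that each iteration is a $C$-step. They therefore cover every stepsize rule that enforces the inequality in Step 3. A $1$-step is precisely a segment along which all objectives are nonincreasing, so they also cover monotone polygonal paths. They do not cover the different acceptance test of Fliege et al. (2009), which demands the same decrease from all objectives.

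**Remark 2.** Some care in choosing directions is needed even for convergence. Take $F_1(\mathbf x)=\|\mathbf x\|^2$ and $F_2(\mathbf x)=\|\mathbf x-(1,0)^T\|^2$ on $\mathbb R^2$, and start with $x_1=2$ and $x_2$ transcendental. The direction $\mathbf v=(0,-1/(2x_2))^T$ satisfies $JF(\mathbf x)\mathbf v=-\mathbf e$. It keeps $x_1=2$ and keeps $x_2$ transcendental, hence nonzero. The iterates are bounded, and $(-1,0)^T$ is a joint decreasing direction at each accumulation point. Thus Theorem 4.2 of Grad et al. (2026) needs an additional hypothesis on the selected directions. We do not use their convergence theorems.

## 4. Fast directions for linearly constrained problems

In this section $D_j(\mathbf y)=F_j(\mathbf x^0)-F_j(\mathbf y)$.

**Theorem 4.1.** *Let an instance of (QMOP) with $g(\mathbf x^0)>0$ be given, and let $\beta<1/2$. Then some run reaches a weakly Pareto efficient point in one iteration.*

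**Proof.** Put $\psi_j(\mathbf y)=CD_j(\mathbf y)-Q_j(\mathbf y-\mathbf x^0)$. A variational inequality with a continuous map on a nonempty compact convex set has a solution (Hartman & Stampacchia, 1966). Apply this to $(\mathbf y,\mathbf w)\mapsto(JF(\mathbf y)^T\mathbf w,\psi(\mathbf y))$ on $\mathcal P\times S_m$. We obtain $(\mathbf y,\mathbf w)$ such that $\mathbf y$ minimizes $\mathbf w^TF$ on $\mathcal P$ and $\mathbf w^T\psi(\mathbf y)=\min_j\psi_j(\mathbf y)$.

Hence $\mathbf y$ is weakly Pareto efficient and $\mathbf w^TD(\mathbf y)\ge g(\mathbf x^0)$. Moreover,

$$\sum_jw_j\big(D_j(\mathbf y)-Q_j(\mathbf y-\mathbf x^0)\big)=\mathbf w^TJF(\mathbf y)(\mathbf x^0-\mathbf y)\ge0 .$$

It follows that $\min_j\psi_j(\mathbf y)\ge(C-1)g(\mathbf x^0)>0$. Lemma 3.1 now applies. □

The next two algorithms use two convex subproblems at a point $\mathbf x\in\mathcal P$.

**(A)** Find $\hat{\mathbf y}\in\mathcal P$ for which $\hat g:=\min_j(F_j(\mathbf x)-F_j(\hat{\mathbf y}))\ge g(\mathbf x)-\varepsilon/3$. If $\hat g\le2\varepsilon/3$, then $\mathbf x$ is an $\varepsilon$-solution, and we say that (A) *accepts* $\mathbf x$.

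**(B)** If (A) does not accept $\mathbf x$, and nonzero weights $\mathbf w\geqq\mathbf 0$ are given, find $\mathbf y\in\mathcal P$ with $F(\mathbf y)\leqq F(\mathbf x)$ for which $\mathbf w^T(F(\mathbf x)-F(\mathbf y))$ is at least half of its maximum over such points.

Both are solvable by the ellipsoid method in time polynomial in the input length and $\log(1/\varepsilon)$ (Grötschel et al., 1988). In (B), allow an error $\varepsilon/15$ in the quadratic constraints and $\mathbf e^T\mathbf w\,\varepsilon/15$ in the value, and then move one tenth of the way to $\hat{\mathbf y}$. Encoding lengths remain polynomial under repeated use, since each approximate solution can be written as a convex combination of vertices whose coefficients are then rounded. Subproblem (A) is the constrained form of the Newton subproblem of Fliege et al. (2009).

**Theorem 4.2.** *Fix $\beta\in(0,1)$. For every normalized instance of (QMOP), a run with at most $\lceil6\ln(1/\varepsilon)/C\rceil$ iterations that ends in an $\varepsilon$-solution can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

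**Proof.** Let $\theta=\min\{\frac12,1-\beta\}$. While (A) does not accept $\mathbf x$, move to $\mathbf x+\theta(\hat{\mathbf y}-\mathbf x)$. Here $\hat g\ge\frac23g(\mathbf x)$. By (2), the move lowers every objective by at least $\theta\hat g>0$, and it is an $R$-step with $R=\theta/(1-\theta)=\min\{1,C\}$. By (1), it multiplies $g$ by at most $1-2\theta/3$. We may therefore stop after at most $\lceil3\ln(1/\varepsilon)/(2\theta)\rceil$ moves.

If $C<1$, each move is an iteration, and $\theta\ge C/2$. If $C\ge1$, then $\theta=\frac12$, and Lemma 3.1 lets us merge up to $\lfloor C\rfloor\ge C/2$ consecutive moves into one iteration. Both cases give the bound. □

**Theorem 4.3.** *If $C\ge16\ln(2m)+12$, then for every instance of (QMOP) a run with at most one iteration that ends in an $\varepsilon$-solution can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

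**Proof.** We make several moves and merge them at the end. If (A) accepts a point along the way, we end there. By (2), moving halfway from $\mathbf x$ to a point $\mathbf y$ with $F(\mathbf y)\leqq F(\mathbf x)$ is a $1$-step.

Apply (B) at $\mathbf x^0$ with each unit vector as weight, obtaining $\mathbf y^1,\dots,\mathbf y^m$, and put $d_j=D_j(\mathbf y^j)>0$. Move halfway to the average of these points. From now on $D_j\ge d_j/(2m)$ for all $j$. Define

$$W(\mathbf x)=\max\Big\{\sum_j\frac{F_j(\mathbf x)-F_j(\mathbf y)}{d_j}:\ \mathbf y\in\mathcal P,\ F(\mathbf y)\leqq F(\mathbf x)\Big\}.$$

At the current point $W\le2m$. Moving halfway to the output of (B) with weights $1/d_j$ multiplies $W$ by at most $3/4$. After $T=\lceil8\ln(2m)\rceil$ such moves, we reach a point $\mathbf x$ with $W(\mathbf x)\le1/(2m)$, and $(\mathbf x^0,\mathbf x)$ is a $(T+1)$-step.

Let $\hat{\mathbf y}$ be the output of (A) at $\mathbf x$. Then $F(\hat{\mathbf y})<F(\mathbf x)$, and $g(\hat{\mathbf y})\le\varepsilon/3$ by (1). By (2) and the bound on $W$,

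$$\tfrac14Q_j(\hat{\mathbf y}-\mathbf x)\le F_j(\mathbf x)-F_j\big(\tfrac12(\mathbf x+\hat{\mathbf y})\big)\le\frac{d_j}{2m}\le D_j(\mathbf x).$$

Consequently,

$$Q_j(\hat{\mathbf y}-\mathbf x^0)\le2Q_j(\mathbf x-\mathbf x^0)+2Q_j(\hat{\mathbf y}-\mathbf x)\le(2T+10)D_j(\hat{\mathbf y}).$$

Since $2T+10\le C$, Lemma 3.1 completes the proof. □

## 5. Hard linearly constrained problems

Fix a game $(B,\mathbf c)$ with $N$ players and an integer $L\ge2$. We use the absolute constants

$$\tau=\frac\gamma{40},\qquad\rho=\frac\tau8,\qquad\kappa=\frac{\rho\tau}4,\qquad\eta=\frac3{\rho^4},\qquad a=\frac\rho{100\eta},$$

and the quantities

$$U=L^2+10\eta L,\qquad \delta=\frac{(\kappa/2)^L}{L^2+1/\tau}.$$

Fix an absolute integer $\Gamma\ge2$ such that $U\le\Gamma^L$ and $2L\Gamma^{-L/2}\le\delta$ for all $L\ge2$.

### 5.1. Encoding the game

Let $\mathcal K=\{1,\dots,N\}\times\{+,-\}$ and $K=2N$. We encode a profile by weights on $\mathcal K$ and test whether the players receive nearly equal weight. This idea comes from reductions of graphical games to games with few players (Daskalakis et al., 2009; Babichenko et al., 2016).

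For $\mathbf h\in\mathbb R^{\mathcal K}$, put $\mu_i=(h_{i,+}+h_{i,-})/2$ and $\nu_i=(h_{i,+}-h_{i,-})/2$. Define matrices $R_1,R_2$ by

$$(R_1\mathbf h)_{i,\pm}=\mu_i-(1+\tau)\bar h,\qquad(R_2\mathbf h)_{i,\pm}=\mp\,(B\boldsymbol\nu+\bar h\,\mathbf c)_i .$$

Their absolute column sums are at most $3$ and $2$, respectively. With $r_k=\max\{(R_1\mathbf h)_k,(R_2\mathbf h)_k\}$, let

$$\mathcal A(\mathbf h)=\{k:r_k>0\},\qquad\mathcal G(\mathbf h)=\{k:r_k\ge\tau,\ h_k\ge\tau\}\subseteq\mathcal A(\mathbf h).$$

For $\mathbf h\geqq\mathbf 0$, define $\mathbf p(\mathbf h)\in[-1,1]^N$ by $p_i=\nu_i/\mu_i$, with $p_i=0$ if $\mu_i=0$.

**Lemma 5.1.** *Let $\mathbf 0\leqq\mathbf h\leqq(2/\rho)\mathbf e$ and $\bar h=1$. Then $|\mathcal A(\mathbf h)|\le(1-2\rho)K$. If moreover $|\mathcal G(\mathbf h)|\le\kappa K$, then $\mathbf p(\mathbf h)$ is a $\gamma$-equilibrium.*

**Proof.** The $\mu_i$ are nonnegative with mean $1$. Hence at least $\tau N/(1+\tau)\ge2\rho K$ players have $\mu_i\le1+\tau$. For each of them, both entries of $R_1\mathbf h$ and at least one entry of $R_2\mathbf h$ are nonpositive. This proves the first claim.

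For the second, call $i$ *exceptional* if $(i,+)$ or $(i,-)$ belongs to $\mathcal G(\mathbf h)$. At most $2\kappa N$ players are exceptional, and every other player has $\mu_i<1+2\tau$. Therefore

$$\frac1N\sum_i|\mu_i-1|=\frac2N\sum_i\max\{\mu_i-1,0\}\le2\Big(2\tau+\frac{4\kappa}\rho\Big)=6\tau. \tag{3}$$

Let $\mathbf f=B\mathbf p+\mathbf c$ and $\tilde{\mathbf f}=B\boldsymbol\nu+\mathbf c$. Since $|\nu_i-p_i|\le|\mu_i-1|$, the column bound on $B$ shows that $|\tilde f_i-f_i|$ has mean at most $6\tau$.

We claim that a nonexceptional player with $\mu_i\ge\frac12$ has regret at most $2\tau+2|\tilde f_i-f_i|$. This is clear if $|f_i|\le\tau+|\tilde f_i-f_i|$. Otherwise, suppose by symmetry that $f_i>0$. Then $(R_2\mathbf h)_{i,-}=\tilde f_i>\tau$, so $h_{i,-}<\tau$. The regret is $f_i(1-p_i)\le h_{i,-}/\mu_i\le2\tau$, as claimed.

By (3), the remaining players form a fraction at most $2\kappa+12\tau\le13\tau$, and their regrets are at most $2$. The average regret is thus at most $2\tau+12\tau+26\tau=\gamma$. □

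### 5.2. The feasible set and the objectives

Consider the tree whose nodes are the words over $\mathcal K$ of length at most $L$. A node $u$ has level $|u|$. If $|u|<L$, it is an *inner* node with children $uk$, $k\in\mathcal K$. There will be one objective for each of the $m=K^L$ leaves. For a leaf $j$, let $j_\ell$ be its prefix of length $\ell$.

Every node $u$ except the root carries four nonnegative variables $\sigma_u,\xi_u,\zeta_u,z_u$. At the root, $\sigma_\emptyset=1$ is a constant. The polyhedron $\mathcal P_\infty$ is defined by the following constraints, for all inner nodes $u$ and all $k\in\mathcal K$:

$$\sigma_{uk}\le\sigma_u, \tag{4}$$

$$\sum_{k\in\mathcal K}\sigma_{uk}\le(1-2\rho)K\sigma_u, \tag{5}$$

$$\xi_{uk}+\zeta_{uk}\le1-\sigma_u+\sigma_{uk}. \tag{6}$$

All variables other than the $z_u$ lie in $[0,1]$. The polytope $\mathcal P$ is obtained by adding the bounds $z_u\le K^LU$. The starting point is $\mathbf x^0=\mathbf 0$.

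Define the symmetric matrix $E$ by $(E\mathbf h)_k=((1+\rho)\bar h-h_k)/\rho$. It preserves means, and $\|E\mathbf h\|_\infty\le(3/\rho)\|\mathbf h\|_\infty$. Write $\xi_{u\bullet}$ for the vector $(\xi_{uk})_{k\in\mathcal K}$, and likewise for other families. Define linear functions $\pi_{uk}$ of the variables by

$$\pi_{u\bullet}=E\big(\eta R_1^T\xi_{u\bullet}+\eta R_2^T\zeta_{u\bullet}-z_{u\bullet}\big).$$

For a leaf $j$, put

$$s_j=\sum_{\ell=1}^L\sigma_{j_\ell},\qquad V_j=\sum_{\ell=1}^L(2\ell-1)\sigma_{j_\ell}-s_j^2,\qquad\Pi_j=\sum_{\ell=1}^L\pi_{j_\ell},$$

and let $\bar\Pi$ be the mean of the $\Pi_j$. The objectives are

$$F_j=-\big(V_j+\Pi_j+\bar\Pi\big). \tag{7}$$

Each $F_j$ is a linear function plus the square $Q_j=s_j^2$, and $F(\mathbf x^0)=\mathbf 0$. The instance can be written down in time polynomial in $K^L$ and the length of the game.

To see the purpose of this construction, suppose that $\sigma=1$ along the path to $j$. Then $Q_j=L^2$ and $V_j=0$, so $F_j$ has decreased by only $O(L)$, unless the $z_u$ on the path are large. We will show that a nearly efficient point has approximately such a path, with small $z_u$, unless its multipliers solve the game.

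The column sums of $R_1,R_2$ and the properties of $E$ give, on $\mathcal P_\infty$,

$$V_j\le L^2-s_j^2,\qquad\pi_u\le\frac{15\eta+z_u}\rho,\qquad\bar\Pi\le5\eta L-\sum_{u\ne\emptyset}K^{-|u|}z_u. \tag{8}$$

Hence the mean of the $-F_j$ is at most $U-2\sum_uK^{-|u|}z_u$. It follows that

$$g(\mathbf x^0)\le U\le\Gamma^L,\qquad\{\mathbf y\in\mathcal P_\infty:F(\mathbf y)\leqq\mathbf e\}\subseteq\mathcal P. \tag{9}$$

### 5.3. Nearly efficient points

In the next two lemmas, $\mathbf x\in\mathcal P$ is a rational point with $F(\mathbf x)\leqq\mathbf e$ and $g(\mathbf x)\le\Gamma^{-L}$.

**Lemma 5.2.** *One can compute in polynomial time a vector $\mathbf w\in S_m$ with*

$$\mathbf w^TJF(\mathbf x)(\mathbf x-\mathbf y)\le\delta\qquad\text{for all }\mathbf y\in\mathcal P_\infty. \tag{10}$$

**Proof.** By (9), every $\mathbf y\in\mathcal P_\infty\setminus\mathcal P$ has $F_j(\mathbf y)>F_j(\mathbf x)$ for some $j$. Thus replacing $\mathcal P$ by $\mathcal P_\infty$ does not change $g(\mathbf x)$. The function $\mathbf w^T(F(\mathbf x)-F(\mathbf y))$ is continuous, concave in $\mathbf y$, and linear in $\mathbf w$ on the compact set $S_m$. By the minimax theorem (Sion, 1958), for some $\mathbf w\in S_m$ it is at most $\Gamma^{-L}$ on all of $\mathcal P_\infty$.

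Apply this bound at $\mathbf x+\theta(\mathbf y-\mathbf x)$ with $\theta=\Gamma^{-L/2}/L$. Since $Q_j(\mathbf y-\mathbf x)\le L^2$, we get

$$\mathbf w^TJF(\mathbf x)(\mathbf x-\mathbf y)\le\Gamma^{-L}/\theta+\theta L^2=2L\Gamma^{-L/2}\le\delta.$$

By linear programming duality, (10) is equivalent to a system of linear inequalities of polynomial size in $\mathbf w$ and dual variables. A solution can therefore be computed in polynomial time. □

Fix any $\mathbf w\in S_m$ satisfying (10). Let $w_u$ be the total weight of the leaves in the subtree of $u$, and put $\omega_u=w_u+K^{-|u|}$. For an inner node $u$, we have $\omega_u=\sum_k\omega_{uk}$, and we define

$$\mathbf h^u=\frac K{\omega_u}E\,\omega_{u\bullet},\qquad\text{that is,}\qquad h^u_k=\frac1\rho\Big(1+\rho-\frac{K\omega_{uk}}{\omega_u}\Big).$$

This vector has mean $1$ and entries at most $2/\rho$.

Consider the linear functional $\Lambda(\mathbf y)=-\mathbf w^TJF(\mathbf x)\mathbf y$. Condition (10) says that $\Lambda(\mathbf y)\le\Lambda(\mathbf x)+\delta$ on $\mathcal P_\infty$. Since $\sum_jw_j(\Pi_j+\bar\Pi)=\sum_{u\ne\emptyset}\omega_u\pi_u$ and $E$ is symmetric,

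$$\Lambda=\sum_{u\ne\emptyset}\chi_u\sigma_u+\sum_{u\text{ inner}}\frac{\omega_u}K\Big(\eta\,\xi_{u\bullet}^TR_1\mathbf h^u+\eta\,\zeta_{u\bullet}^TR_2\mathbf h^u-z_{u\bullet}^T\mathbf h^u\Big), \tag{11}$$

where

$$\chi_u=\sum_{j:\ j_{|u|}=u}w_j\big(2|u|-1-2s_j(\mathbf x)\big).$$

The variables $z_{uk}$ can be increased without bound in $\mathcal P_\infty$. Hence $\mathbf h^u\geqq\mathbf 0$, which means that

$$\omega_{uk}\le(1+\rho)\,\omega_u/K. \tag{12}$$

In particular, Lemma 5.1 applies to every $\mathbf h^u$. We write $\mathcal A_u=\mathcal A(\mathbf h^u)$ and $\mathcal G_u=\mathcal G(\mathbf h^u)$.

From now on, $\sigma,\xi,\zeta,z$ denote the coordinates of $\mathbf x$. Replacing $z$ by zero preserves feasibility, so

$$\sum_{u\text{ inner}}\ \sum_kK^{-|u|-1}z_{uk}h^u_k\le\delta. \tag{13}$$

We also have a decay estimate. Let $\sigma'$ be any nonnegative family on the subtree of a node $u$ that satisfies (5) there. By (12), the inequality $(1+\rho)(1-2\rho)\le1-\rho$, and induction on $d$,

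$$\sum_{u'\text{ at depth }d\text{ below }u}\omega_{u'}\sigma'_{u'}\le(1-\rho)^d\,\omega_u\sigma'_u. \tag{14}$$

Call the root *good*. Call $uk$ *good* if $u$ is good and

$$k\in\mathcal G_u,\qquad\sigma_u-\sigma_{uk}\le L^{-2},\qquad z_{uk}\le1.$$

Along the path to a good node of level $\ell$, every $\sigma$ is at least $1-1/L$. Their sum over the levels $1,\dots,\ell$ is therefore at least $\ell-1$.

**Lemma 5.3.** *For every $0\le\ell<L$,*

$$K^{-\ell-1}\sum_{u\text{ good},\ |u|=\ell}\ \sum_{k\in\mathcal G_u}(\sigma_u-\sigma_{uk})\le\delta .$$

**Proof.** We construct a point of $\mathcal P_\infty$ at which $\Lambda$ exceeds $\Lambda(\mathbf x)$ by at least the left-hand side.

*The new point.* First set $\xi_{u'k}=\zeta_{u'k}=0$ for every inner node $u'$ and every $k\notin\mathcal A_{u'}$. Their coefficients in (11) are nonpositive, so $\Lambda$ does not decrease.

Next treat each good node $u$ of level $\ell$; the subtrees of these nodes are disjoint. Put $\Delta_{uk}=\sigma_u-\sigma_{uk}$ and $\Delta_u=\sum_{k\in\mathcal G_u}\Delta_{uk}$, and make two changes.

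1. For $k\in\mathcal G_u$, let $T_{uk}$ be the smallest set that contains $uk$ and contains, with each inner node $u'$, all $u'k'$ with $k'\in\mathcal A_{u'}$. Add $\Delta_{uk}$ to $\sigma$ at all nodes of $T_{uk}$. Also add $\Delta_{uk}$ to whichever of $\xi_{uk},\zeta_{uk}$ has the larger coefficient in (11).
2. Multiply $\sigma$ on the subtrees of all $uk$ with $k\notin\mathcal A_u$ by a common factor in $[0,1]$. Choose it so that $\sum_{k\notin\mathcal A_u}\sigma_{uk}$ decreases by $\Delta_u$. If this sum is smaller than $\Delta_u$, choose the factor $0$.

*Feasibility.* At $u$, the raised children reach the value $\sigma_u$, so (4) holds. Either the sum in (5) is unchanged, or only children in $\mathcal A_u$ contribute to it. In the latter case it is at most $|\mathcal A_u|\sigma_u\le(1-2\rho)K\sigma_u$ by Lemma 5.1. Within the subtree of $uk$, the indicator of $T_{uk}$ satisfies the homogeneous constraints (4) and (5), again by Lemma 5.1. Hence both changes preserve these constraints. In particular, all new $\sigma$ lie in $[0,1]$.

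It follows that (6) holds wherever $\xi$ and $\zeta$ were set to zero. On an edge $(u,uk)$ with $k\in\mathcal G_u$, both sides of (6) increase by $\Delta_{uk}$. On every other edge, the difference between the $\sigma$ of the parent and that of the child is unchanged or reduced. The new point thus belongs to $\mathcal P_\infty$.

*The change in $\Lambda$.* The additions to $\xi$ and $\zeta$ at the children of $u$ contribute at least

$$\eta\tau\,\frac{\omega_u}K\Delta_u=\frac{24}{\rho^3}\,\frac{\omega_u}K\Delta_u. \tag{15}$$

To bound the effect of the changes in $\sigma$, let $u'$ lie at depth $d\ge1$ below $u$. Let $S$ be the sum of the original $\sigma$ over the levels $1,\dots,\ell+d$ of the path to $u'$. Since $u$ is good, $\ell-1\le S\le\ell+d$. We have

$$\chi_{u'}=w_{u'}\big(2(\ell+d)-1-2S\big)-2\sum_{u''\text{ strictly below }u'}w_{u''}\sigma_{u''}.$$

Using $w\le\omega$ and (14), we obtain

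$$|\chi_{u'}|\le\omega_{u'}\Big(2d+1+2\big(\tfrac1\rho-1\big)\Big)\le\frac{4d}\rho\,\omega_{u'}.$$

On the subtree of each child $uk$, the absolute change $\sigma'$ of $\sigma$ is zero, a multiple of the indicator of $T_{uk}$, or a multiple of $\sigma$. It therefore satisfies (5). By (14), its effect on $\Lambda$ has absolute value at most

$$\sum_{d\ge1}\frac{4d}\rho(1-\rho)^{d-1}\omega_{uk}\sigma'_{uk}=\frac4{\rho^3}\,\omega_{uk}\sigma'_{uk}.$$

Now $\sum_k\sigma'_{uk}\le2\Delta_u$, and $\omega_{uk}\le2\omega_u/K$ by (12). The loss is thus at most $16\rho^{-3}(\omega_u/K)\Delta_u$. In view of (15), the net gain from $u$ is at least $(\omega_u/K)\Delta_u\ge K^{-\ell-1}\Delta_u$. Summing over $u$ and applying (10) proves the lemma. □

**Theorem 5.4.** *Consider the instance (7), which has $(2N)^L$ objectives and satisfies $g(\mathbf x^0)\le\Gamma^L$. Let $\mathbf x\in\mathcal P$ be a rational point with $g(\mathbf x)\le\Gamma^{-L}$ and*

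$$Q_j(\mathbf x-\mathbf x^0)\le aL\big(F_j(\mathbf x^0)-F_j(\mathbf x)+1\big)\qquad\text{for all }j. \tag{16}$$

*Then a $\gamma$-equilibrium of the game can be computed in time polynomial in the lengths of the instance and of $\mathbf x$.*

**Proof.** Condition (16) implies $F(\mathbf x)\leqq\mathbf e$, so the preceding lemmas apply. Compute $\mathbf w$ by Lemma 5.2, and test the profiles $\mathbf p(\mathbf h^u)$ of all inner nodes. Suppose that none is a $\gamma$-equilibrium. Then $|\mathcal G_u|>\kappa K$ for every inner node $u$, by Lemma 5.1.

Let $\phi_\ell$ be the fraction of good nodes at level $\ell$. The nodes $uk$ with $u$ good and $k\in\mathcal G_u$ form a fraction at least $\kappa\phi_\ell$ of level $\ell+1$. By Lemma 5.3, those among them with $\sigma_u-\sigma_{uk}>L^{-2}$ form a fraction at most $L^2\delta$ of that level. By (13), those with $z_{uk}>1$ form a fraction at most $\delta/\tau$, since $h^u_k\ge\tau$ on $\mathcal G_u$. Hence

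$$\phi_{\ell+1}\ge\kappa\phi_\ell-(\kappa/2)^L.$$

As $\phi_0=1$, induction gives $\phi_\ell\ge(\kappa/2)^\ell$ for all $\ell\le L$. In particular, there is a good leaf $j$.

For this leaf $s_j\ge L-1$, so $Q_j(\mathbf x-\mathbf x^0)\ge L^2/4$. On the other hand, (8) gives

$$1-F_j(\mathbf x)\le2L+\frac{(15\eta+1)L}\rho+5\eta L\le\frac{23\eta L}\rho .$$

The right-hand side of (16) is therefore at most $0.23L^2$, a contradiction. □

## 6. Lower bounds under linear constraints and sign constraints

For sign constrained problems, we use the same definitions with $\mathbb R^n_\oplus$ in place of $\mathcal P$. Both theorems of this section rely on Theorem 2.1.

**Theorem 6.1.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Fix $\beta\in(0,1)$ and $\varepsilon\in(0,\varepsilon_0]$. Unless PPAD = FP, no polynomial-time algorithm computes, for every normalized instance of (QMOP), a run that ends in an $\varepsilon$-solution and has at most*

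$$c_0\,\frac\beta{1-\beta}\,\ln\frac1\varepsilon$$

*iterations. The same holds for strongly convex quadratic objectives on $\mathbb R^n_\oplus$.*

**Proof.** Take $\varepsilon_0=\Gamma^{-6}$, $c_0=a/(12\ln\Gamma)$ and $L=\lfloor\ln(1/\varepsilon)/(3\ln\Gamma)\rfloor$. Then $L\ge2$ and $\varepsilon\le\Gamma^{-3L}$. A run with $k$ iterations within the stated bound has $kC\le aL/2$. Since $L$ is fixed, the instance (7) can be constructed from the game in polynomial time.

Apply the supposed algorithm to the normalized objectives $F/\Gamma^L$. In the original units, the last iterate has $g(\mathbf x)\le\varepsilon\Gamma^L\le\Gamma^{-L}$, and it satisfies (16) by Lemma 3.1. Theorem 5.4 yields a $\gamma$-equilibrium in polynomial time. Hence PPAD = FP.

For sign constraints, add slack variables so that $\mathcal P=\{\mathbf x\geqq\mathbf 0:A\mathbf x=\mathbf b\}$. Given $\mathbf x\geqq\mathbf 0$, let $\mathbf x'$ be a nearest point of $\mathcal P$ in the maximum norm, found by linear programming. By the error bound of Hoffman (1952), $\|\mathbf x-\mathbf x'\|\le H\|A\mathbf x-\mathbf b\|$ for an integer $H$ of polynomial length. Choose $H$ so that it also bounds the diameter of $\mathcal P$ and the norms of all gradients and Hessians on $\mathcal P$. Put $\vartheta=\Gamma^{-L}/4$, $M=H^4/\vartheta$ and

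$$\tilde F_j(\mathbf x)=F_j(\mathbf x)+M\|A\mathbf x-\mathbf b\|^2+M^{-1}\|\mathbf x-\mathbf x^0\|^2.$$

These functions are strongly convex, $\tilde F(\mathbf x^0)=F(\mathbf x^0)$, and $\tilde F_j\le F_j+\vartheta$ on $\mathcal P$. For $\mathbf x\geqq\mathbf 0$ and $r=\|A\mathbf x-\mathbf b\|$, convexity gives

$$\tilde F_j(\mathbf x)\ge F_j(\mathbf x')-H^2r+Mr^2\ge F_j(\mathbf x')-\vartheta.$$

The merit function $\tilde g$ of $\tilde F$ on $\mathbb R^n_\oplus$ therefore satisfies $\tilde g(\mathbf x^0)\le2\Gamma^L$ and $g(\mathbf x')\le\tilde g(\mathbf x)+2\vartheta$. Since $Q_j(\mathbf x'-\mathbf x)\le Mr^2$, the quadratic parts satisfy

$$Q_j(\mathbf x'-\mathbf x^0)\le2Q_j(\mathbf x-\mathbf x^0)+2Mr^2\le2\tilde Q_j(\mathbf x-\mathbf x^0).$$

Apply the supposed algorithm to $\tilde F/(2\Gamma^L)$, and let $\mathbf x$ be its last iterate. Then $g(\mathbf x')\le2\Gamma^{-2L}+2\vartheta\le\Gamma^{-L}$. Lemma 3.1 and $2kC\le aL$ show that $\mathbf x'$ satisfies (16). Theorem 5.4 applies again. □

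At least one iteration is needed in the worst case, so Theorems 4.2 and 6.1 give the tight bound stated in the introduction. Letting $L$ grow gives a bound in terms of the number of objectives.

**Theorem 6.2.** *Assume that, for some $\alpha>0$, End-of-Line instances of length $n_0$ cannot be solved in time $2^{O(n_0^\alpha)}$. Then there is $c_1>0$ for which no polynomial-time algorithm does the following on all normalized instances of (QMOP) with sufficiently large $m$: it returns a parameter $\beta$ and a run with this parameter that ends in a $(1/m)$-solution after $k$ iterations, where*

$$k\,\frac{1-\beta}\beta\le c_1\frac{\ln m}{\ln\ln m}.$$

**Proof.** By the assumption and Theorem 2.1, there is a rational $\alpha'>0$ such that $\gamma$-equilibria cannot be found in time $2^{O(N^{\alpha'})}$ times a polynomial in the length of the game. Games with bounded $N$ can be solved by searching a grid, so let $N$ be large, with $2N\ge\Gamma^2$.

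Take $L=\lceil N^{\alpha'/2}\rceil$, and apply the supposed algorithm to the instance (7) divided by $\Gamma^L$. Here $m=(2N)^L\ge\Gamma^{2L}$, so the last iterate has $g(\mathbf x)\le\Gamma^{-L}$ in the original units. Moreover, $\ln m=L\ln(2N)$ and $\ln\ln m\ge\ln L\ge(\alpha'/4)\ln(2N)$. With $c_1=a\alpha'/4$, we get $kC\le aL$.

Lemma 3.1 and Theorem 5.4 now produce a $\gamma$-equilibrium. The total time is polynomial in $m$ and the length of the game. Since $m=2^{O(N^{\alpha'})}$, this is a contradiction. □

**Remark 3.** Under the assumption of Theorem 6.2, the case $k=1$ shows that the condition on $C$ in Theorem 4.3 is optimal up to a factor $O(\log\log m)$. For fixed $\beta$, polynomial-time directions need $\Omega(\log m/\log\log m)$ iterations to reach accuracy $1/m$, for infinitely many $m$, while $O(\log m)$ always suffice by Theorem 4.2.

## 7. Conclusions and further research

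For convex quadratic objectives on polytopes and $\beta<1/2$, a joint decreasing direction that solves the problem at once always exists. Requiring polynomial computability changes the iteration complexity to $\Theta(1+\frac\beta{1-\beta}\ln\frac1\varepsilon)$, given the PCP theorem for PPAD and PPAD ≠ FP. Under these hypotheses, no polynomial-time choice among the solutions of the linear subproblems of Grad et al. (2026) improves on this order in the worst case.

Three questions remain open here. The first is whether the same tight bound holds without constraints, since our construction depends on the inequalities (4)–(6). The second is whether the factor $\log\log m$ in Theorem 6.2 can be removed. The third is whether, for fixed $\beta<1/2$, polynomial-time directions can attain every accuracy in $O(\log m)$ iterations.
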